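# Structural Learning With Parameters Is Equivalent To Implicit Extended Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be proved by re-using D-sequents, the records of clause redundancy that Goldberg proposed to learn during Quantifier Elimination (QE) for CNF formulas. We keep his four ways of deriving D-sequents and add a side condition that makes re-use sound. We also allow auxiliary clauses whose variables depend on Boolean parameters, as in dependency QBF (DQBF). We show that the resulting calculus is provably sound in $V^1_2$, the bounded arithmetic of exponential time, and that it p-simulates every proof system for QE that is provably sound there. Hence, as a refutation system for CNF formulas, it is p-equivalent to Krajíček's implicit extended Frege system. If a D-sequent obtained by blocking one clause may not be used to block another, the calculus is p-equivalent on CNF formulas to the quantified propositional calculus $G$. On formulas with parameters, this restriction causes a superpolynomial slow-down unless PSPACE = EXP.

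## 1 Introduction

Given a CNF formula $F(X,Y)$, the Quantifier Elimination (QE) problem asks for a CNF formula $F^*(Y)$ equivalent to $\exists X[F]$. Goldberg and Manolios [8] solve it by adding clauses until the clauses with quantified variables become redundant. Redundancy is recorded in *D-sequents*. There are three kinds of atomic D-sequents, for satisfied, implied and blocked clauses, and a *join* operation that merges branches. Goldberg [6] equipped D-sequents with order constraints so that they can be stored and re-used. He called this *structural learning*, by analogy with clause learning in SAT-solving. Clause learning with restarts is known to be exactly as strong as resolution [16]. In this paper, we ask how strong structural learning can be.

Our starting point is that a proof of redundancy looks only at the structure of a formula. So it applies wherever this structure is repeated. To express repetition, we let auxiliary variables depend on Boolean *parameters*. A clause then stands for a family of instances, and a D-sequent is a procedure that repairs any one of them. The rule for blocked clauses lets one procedure call others. If each of $n$ levels of D-sequents is used twice by the level above, a short derivation describes $2^n$ repairs. We arrange these repairs so that they evaluate a circuit with $2^n$ gates.

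This takes the calculus to the level of *implicit extended Frege* (iEF) [11]. An iEF proof is a circuit describing an exponentially long extended Frege proof, together with a proof that the description is correct. Our calculus has only local rules about clauses. It has no induction rule and no order on assignments.

We obtain three results.

- First, we define the calculus, called DS, and show that the theory $V^1_2$ proves it sound (Sections 2–5).
- Second, we show that DS p-simulates every proof system for implications between ordinary formulas $\exists X[F]$ that $V^1_2$ proves sound (Sections 6–8). Such implications cover QE, partial QE and unsatisfiability. In particular, DS is p-equivalent to iEF on CNF formulas.
- Third, we consider *flat* proofs, in which a D-sequent obtained by blocking is never used to block another clause (Section 9). On CNF formulas, they are p-equivalent to the quantified propositional calculus $G$. On formulas with parameters, they are superpolynomially weaker than DS unless PSPACE = EXP.

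The closest earlier results are the following. Kołodziejczyk and Thapen [10] showed that the linear dominance system underlying VeriPB is equivalent to $G_1$, a low fragment of $G$. We follow their plan of simulating a theory through its complete search problem. Pudlák and Thapen [17] and Fleming et al. [5] showed that implicit *resolution* is equivalent to $G_1$ too. Chew and Peitl [2] introduced the DQBF calculus IndExtQURes. It p-simulates $G$, QRAT and DQRAT, and is described in [3] as the most powerful known system for QBF and DQBF. The flat part of DS already p-simulates it. We know of no earlier clausal calculus shown to be equivalent to iEF.

Our results concern the existence of short proofs and say nothing about finding them. They use parameters and arbitrary auxiliary clauses, which the algorithm of [6] does not generate. Whether iEF is strictly stronger than $G$ on CNF formulas is open. All proofs are collected in the appendix.

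## 2 Basic Definitions

A *formula* is a set of non-tautological clauses, read as their conjunction.

**Definition 1.** Variables are **free** (set $Y$), **quantified** (set $X$) or **parameters** (set $U$). Every variable $v$ has a fixed set $\mathrm{dep}(v)\subseteq U$. It is empty for a free variable, equal to $\{v\}$ for a parameter, and arbitrary for a quantified variable. Variable $v$ is **independent** of the parameters outside $\mathrm{dep}(v)$. A variable is **plain** if $\mathrm{dep}(v)=\emptyset$. A formula is plain if all its variables are.

**Definition 2.** An **index** $\vec a$ is a full assignment to $U$. A **point** $\vec p$ gives every $v\in X\cup Y$ one bit, called a **cell**, for each assignment to $\mathrm{dep}(v)$. So every variable has a value at $(\vec p,\vec a)$. A pair $(C,\vec a)$ is an **instance** of clause $C$. Point $\vec p$ satisfies it if $C$ is true at $(\vec p,\vec a)$. Point $\vec p$ satisfies a formula if it satisfies all instances of its clauses. Formula $\exists X[F]$ is true under an assignment to $Y$ if some point extending this assignment satisfies $F$.

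Plain formulas are the $\exists$CNF formulas of [6]. Formulas with $Y=\emptyset$ are DQBFs, with the parameters as universal variables.

**Definition 3.** We write $H\vdash B$ if a derivation of clause $B$ from formula $H$ by resolution, weakening and universal reduction is given. Any variable may be resolved on. **Universal reduction** drops a literal of a parameter $u$ from a clause whose other variables are independent of $u$.

If $H\vdash B$, every point satisfying $H$ satisfies $B$.

A proof system **p-simulates** another if proofs of the latter can be translated into proofs of the former in polynomial time. We abbreviate extended resolution to ER. We use Buss's theories $S^1_2$, $U^1_2$ and $V^1_2$ through the following facts and through Fact 1 of Section 8.

- **(B1)** If $S^1_2$ proves that a polynomial-time predicate always holds, then ER proofs of its propositional translations can be built in polynomial time [1,4].
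- **(B2)** $U^1_2$ and $V^1_2$ have comprehension and induction for bounded formulas without set quantifiers. $U^1_2$ can iterate such a comprehension polynomially many times, and proves that polynomial-space computations exist. $V^1_2$ proves that exponential-time computations exist [1].
- **(B3)** $V^1_2$ proves that iEF is sound, and iEF p-simulates every propositional proof system that $V^1_2$ proves sound [11, Theorem 2.1].
- **(B4)** $G$ p-simulates every propositional proof system that $U^1_2$ proves sound [13].

## 3 D-sequents With Parameters

In this section, we define D-sequents as statements about repairing points.

**Definition 4.** A **D-sequent** for formula $F$ has the form $(\vec q,H,M)\to C$, where $C\in F$. The **conditional** $\vec q$ is an assignment to some variables, the **order constraint** $H$ is a subset of $F$, and the **write set** $M$ is a subset of $X$. The D-sequent **holds** if the following is true. Whenever $\vec p$ satisfies $H$ and $\vec q$ is true at $(\vec p,\vec a)$, there is a point that

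- differs from $\vec p$ only in cells of variables of $M$,
- satisfies $(C,\vec a)$, and
- satisfies every instance of a clause of $F$ that $\vec p$ satisfies.

**Remark 1.** Suppose that $(\emptyset,H,M)\to C$ holds and $C\notin H$. Repairing the instances of $C$ one by one shows that $\exists X[W]\equiv\exists X[W\setminus\{C\}]$ whenever $H\cup\{C\}\subseteq W\subseteq F$. So $C$ is redundant in every member formula in the sense of [6]. The write set does not appear in [6].

## 4 Atomic D-sequents And Join Operation

In this section, we give the four rules for deriving D-sequents for a fixed formula $F$. A derived D-sequent may be used as a premise any number of times.

### 4.1 D-sequents of the first and second kind

If $v=b$ satisfies $C$, then $((v=b),\emptyset,\emptyset)\to C$ is a D-sequent of the **first kind**.

If $H\vdash B$ and every literal of $B$ is in $C$ or is falsified by $\vec q$, then $(\vec q,H,\emptyset)\to C$ is a D-sequent of the **second kind**.

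### 4.2 D-sequents of the third kind

**Definition 5.** Let clauses $C$ and $B$ have opposite literals of $x\in X$. Let $U_B$ consist of $\mathrm{dep}(x)$ and the parameters that have the same literal in $C$ and $B$. A variable $v\ne x$ is **shared** by $C$ and $B$ if $\mathrm{dep}(v)\subseteq U_B$. The clauses are **resolvable** on $x$ if they do not have opposite literals of any shared variable.

For plain formulas this is ordinary resolvability, which underlies Kullmann's blocked clauses [14]. The set $\mathrm{dep}(x)$ plays the same role as in blocked clauses for DQBF [18]. Adding the common parameters follows the idea of independent extension [2].

Let $x$ be a quantified variable of $C$. Let $B_1,\dots,B_k$ list, in some order, all clauses of $F$ resolvable with $C$ on $x$. Suppose that D-sequents $(\vec q_i,H_i,M_i)\to B_i$ have been derived, and that

1. the assignments $\vec q_i$ are compatible, and $\vec q_i$ assigns only variables shared by $C$ and $B_i$;
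2. $B_j\in H_i$ only if $j<i$;
3. $\vec q_i$ assigns no variable of $M_1\cup\dots\cup M_i$.

Then **blocking $C$ at $x$** gives the D-sequent of the **third kind**
$$\Big(\bigcup_i\vec q_i,\ \bigcup_i H_i,\ \{x\}\cup\bigcup_i M_i\Big)\to C .$$

Conditions 1 and 2 adapt the notion of consistency of [6]. Our list gives the order of repair, which is the reverse of the order of removal. Condition 3 is an addition, and it cannot be dropped.

**Example 1.** Consider the unsatisfiable plain formula $\{x,\ \bar x\vee x_1,\ \bar x\vee x_2,\ \bar x_1\vee\bar x_2\}$. Blocking gives $((x_2=0),\emptyset,\{x_1\})\to\bar x\vee x_1$ and $((x_1=0),\emptyset,\{x_2\})\to\bar x\vee x_2$. Without condition 3, we could now derive a D-sequent for clause $x$ with conditional $(x_1=0,x_2=0)$. It fails at the all-zero point.

### 4.3 Join operation

Let $\vec q\,'$ and $\vec q\,''$ disagree on exactly one variable $v$, and let $\vec q$ be their union without $v$. **Joining** $(\vec q\,',H',M')\to C$ and $(\vec q\,'',H'',M'')\to C$ gives $(\vec q,H'\cup H'',M'\cup M'')\to C$.

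**Proposition 1.** *Every D-sequent derived by the four rules holds.*

## 5 The Calculus And Its Strength

**Definition 6.** A **DS-proof** of $\exists X[F]\Rightarrow\exists X[F']$ is a sequence of formulas $F=F_0,\dots,F_m=F'$. Each $F_{i+1}$ is obtained from $F_i$ in one of two ways:

- by removing a clause;
- by adding a clause $C$, which may have new variables. This step comes with a derivation of a D-sequent $(\emptyset,H,M)\to C$ for $F_i\cup\{C\}$, where $H\subseteq F_i$.

A **refutation** is a proof in which $F'$ consists of the empty clause. A step is **flat** if all premises used for blocking in its derivation have empty write sets. A proof is flat if all its steps are.

Proofs can be checked in polynomial time. A solution $F^*$ to the QE problem is certified by two proofs, one in each direction. Read backwards, the proof from $F^*$ to $F$ follows the scheme of [6]: it adds clauses to $F$ and removes the clauses shown redundant by D-sequents. A solution to partial QE [7] is an equivalence $\exists X[F_1\wedge F_2]\equiv\exists X[F_1^*\wedge F_2]$ and is certified in the same way.

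**Definition 7.** An **implication system** is a polynomial-time predicate $P(\pi,F,F')$, read as "$\pi$ proves $\exists X[F]\Rightarrow\exists X[F']$", where $F$ and $F'$ are plain. Its **soundness** is the following statement. If $P(\pi,F,F')$ holds and $(\vec x,\vec y)$ satisfies $F$, then $(\vec z,\vec y)$ satisfies $F'$ for some $\vec z$.

**Proposition 2.** *If there is a DS-proof from $F$ to $F'$, then $\exists X[F]$ implies $\exists X[F']$. Moreover, $V^1_2$ proves that DS is sound as an implication system.*

Our main result is that no system with this property is stronger than DS.

**Theorem 1.** *DS p-simulates every implication system whose soundness is provable in $V^1_2$. The simulating proofs use auxiliary variables with parameters and have only one step that is not flat. As a refutation system for plain formulas, DS is p-equivalent to iEF.*

**Remark 2.** Take $\pi$ to be a run of a QE-solver, and suppose that $V^1_2$ proves that every finished run has a correct output. By Theorem 1, the solver can produce DS-certificates with polynomial overhead, whatever method it uses. Taking a solver based on truth tables shows that DS is complete for QE.

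## 6 Gates And Tables

In this section, we develop tools that need only flat steps.

**Definition 8.** A **gate** is a new quantified variable $g$ with **defining clauses** of one of two types.

- A **Boolean gate** is a conjunction or disjunction of zero or more literals of distinct variables. It has the usual Tseitin clauses, and $\mathrm{dep}(g)$ is the union of the dependency sets of its inputs.
- A **selection gate** $g=v[u:=w]$ has three distinct inputs: a parameter $u$, a **data** variable $v\notin U$, and a variable $w\notin U$ independent of $u$. Its four clauses express $(u=w)\to(g\leftrightarrow v)$. We set $\mathrm{dep}(g)=(\mathrm{dep}(v)\setminus\{u\})\cup\mathrm{dep}(w)$.

A **network** $N$ is a sequence of gates in which no gate is an input of itself or of an earlier gate. The set of its defining clauses is $\mathrm{Def}(N)$.

Selection gates are a form of the independent extension of [2]. A constant or a parameter can serve as $v$ or $w$ after passing through a Boolean gate. Let $t$ be a tuple of parameters and $w$ a tuple of variables independent of $t$. We write $v[t:=w]$ for the chain $v[t_1:=w_1][t_2:=w_2]\cdots$. It is independent of $t$.

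We identify a circuit with its output gate. Formula $H$ **yields** a circuit $\varphi$ if $H\cup\mathrm{Def}(N)\vdash\varphi$ for a network $N$ whose gates do not occur in $H$. Whenever we claim this, $N$ and the derivation are built in polynomial time.

**Definition 9.** Fix parameters $u=(u_1,\dots,u_n)$. A **table** is a quantified variable $v$ with $\mathrm{dep}(v)=\{u_1,\dots,u_i\}$ for some $0\le i\le n$. If $w$ is an $n$-tuple independent of $u$, the **read** $v\langle w\rangle$ is $v[u_{\le i}:=w_{\le i}]$. An **expression** is a circuit of Boolean gates and reads whose inputs are independent of $u$. The tables being read do not count as inputs.

Below, $t$ and $j$ are disjoint tuples of parameters outside $u$, and $t$ has length $n$. Letters $w,w'$ denote tuples of expressions. Inputs that are not displayed are plain. Tuples are compared lexicographically.

**Proposition 3.** *If the gates of $N$ do not occur in $H$, then $\mathrm{Def}(N)$ can be added to $H$ by flat steps. Moreover:*

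*(a) For a table $v$ with $\mathrm{dep}(v)=\{u_1,\dots,u_i\}$, $H$ yields $w_{\le i}=w'_{\le i}\to(v\langle w\rangle\leftrightarrow v\langle w'\rangle)$.*

*(b) Let $\varphi$ be a Boolean circuit and $v_1,\dots,v_k$ be tables. If $H$ yields $\varphi(u,v_1,\dots,v_k)$, it yields $\varphi(w,v_1\langle w\rangle,\dots,v_k\langle w\rangle)$. The converse holds for $w=t$.*

*(c) If $H$ yields an expression $\varphi(j)$, it yields $\varphi(w)$.*

*(d) If $\mathrm{dep}(h)\subseteq t$, then $v=h[t:=u]$ is a table and $H$ yields $v\langle t\rangle\leftrightarrow h$.*

*(e) For every expression $\varphi(t,j)$, one can build a tuple $\mu$ of tables such that $H$ yields*
$$\varphi(t,j)\to\varphi(t,\mu\langle t\rangle)\wedge\mu\langle t\rangle\le j .$$
*If $t$ is absent, a tuple of plain gates takes the place of $\mu\langle t\rangle$.*

## 7 Filling A Table By Re-using D-sequents

In this section, we describe the only step of our simulation that is not flat.

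**Definition 10.** A **program** of order $n$ consists of Boolean circuits $\alpha_1(t),\alpha_2(t)$ with $n$ outputs each and a Boolean circuit $f(t,c_1,c_2)$. They may have additional plain inputs. For a table $v$, let $\mathrm{Rec}(v)$ be the expression
$$v\langle t\rangle\leftrightarrow f\big(t,\ (\alpha_1(t)<t)\wedge v\langle\alpha_1(t)\rangle,\ (\alpha_2(t)<t)\wedge v\langle\alpha_2(t)\rangle\big).$$

A program describes a circuit with $2^n$ **nodes**. Node $t$ applies $f(t,\cdot,\cdot)$ to nodes $\alpha_1(t)$ and $\alpha_2(t)$. An argument that is not earlier than $t$ counts as 0. Expression $\mathrm{Rec}(v)$ says that $v$ lists the values of all nodes.

**Proposition 4.** *Given a formula $F$ and a program, one can build in polynomial time a formula $E$ with a table $v$, and a DS-proof from $F$ to $F\cup E$, such that $E$ yields $\mathrm{Rec}(v)$. Only the last step of this proof is not flat.*

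Formula $E$ uses the following new tables.

- Tables $v_0,v_1$ depend on all of $u$. A true cell of $v_c$ means that the node has received value $c$. Using two tables makes evaluation monotone, as in [9].
- Table $r_i$, for $0\le i\le n$, depends on $u_1,\dots,u_i$. It means that the block of nodes with this prefix has been requested.
- Table $b_i$, for $1\le i\le n$, depends on $u_1,\dots,u_{i-1}$. It means that the left half of the block with this prefix is finished.

For $k=1,2$ and $c=0,1$ put
$$I_{k,1}=(\alpha_k(t)<t)\wedge v_1\langle\alpha_k(t)\rangle,\qquad I_{k,0}=\neg(\alpha_k(t)<t)\vee v_0\langle\alpha_k(t)\rangle,$$
$$\varepsilon_c=\bigvee_{c_1,c_2\in\{0,1\}}\big(f(t,c_1,c_2)=c\big)\wedge I_{1,c_1}\wedge I_{2,c_2},\qquad e_c=\varepsilon_c[t:=u].$$
So $e_c$ says that the arguments of a node have values and that these give the result $c$. Let $J$ consist of the following clauses, where $c=0,1$ and $1\le i\le n$:
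$$\text{(J1) }\bar v_0\vee\bar v_1,\qquad\text{(J2) }\bar v_c\vee e_c,\qquad\text{(J3) }\bar r_i\vee r_{i-1},$$
$$\text{(J4) }\bar r_i\vee\bar u_i\vee b_i,\qquad\text{(J5) }\bar b_i\vee u_i\vee v_0\vee v_1 .$$
The work caused by a request is described by the clauses
$$L_i=\bar r_{i-1}\vee u_i\vee r_i,\qquad K_i=\bar r_{i-1}\vee b_i,\qquad R_i=\bar r_{i-1}\vee r_i,\qquad D_i=\bar r_i\vee v_0\vee v_1 .$$
Let $T_i$ be the list $(L_i,K_i,R_i,D_{i-1})$ for $1\le i\le n$, and let $T_{n+1}=(D_n)$.

All these clauses are true when the tables $v_c,r_i,b_i$ are zero, so they are easy to add. The last step adds the unit clause $r_0$, which requests all nodes. Repairing the list $T_i$ evaluates the left half of a block, marks it finished, evaluates the right half, and checks that the whole block has values. The D-sequents for $T_{i+1}$ are derived once and used for both $L_i$ and $R_i$.

## 8 Simulating Exponential-Time Reasoning

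In this section, we recall the search problem that links Proposition 4 to $V^1_2$.

**Definition 11.** A **succinct refutation** of order $n$ is a collection of Boolean circuits describing two objects. The first is a circuit without inputs whose nodes are indexed by $\{0,1\}^n$ and carry the operations $0,1,\neg,\wedge,\vee$. The second is a list of clauses over these nodes and the constant 1, also indexed by $\{0,1\}^n$, with a justification for each line. Circuit $\mathrm{In}(t,j)$ says that literal $j$ belongs to line $t$.

Circuit $\mathrm{Ok}(t,j)$ checks line $t$ at literal $j$. It requires that the justification is well formed, with premises earlier than $t$ and with the arguments of a node earlier than that node. It requires $\neg\mathrm{In}(t,j)$ if $t=1^n$. Finally, it requires the following, according to the justification.

- *Defining clause of a node:* $\mathrm{In}(t,j)$ holds iff $j$ is in that clause.
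- *Axiom:* line $t$ contains the constant 1.
- *Weakening of $t'$:* $\mathrm{In}(t',j)$ implies $\mathrm{In}(t,j)$.
- *Resolvent of $t',t''$ on literal $\ell$:* $\mathrm{In}(t,j)$ holds if $\mathrm{In}(t',j)$ and $j\ne\ell$, and also if $\mathrm{In}(t'',j)$ and $j\neq\bar\ell$.

The definition of a circuit cannot be refuted, so some check must fail. Krajíček showed that finding a failed check is complete for the search problems of $V^1_2$. We state his theorem up to the choice of encoding.

**Fact 1** ([12, Theorem 3.1 and its proof]). *Let $\rho(a,z)$ be a polynomial-time, polynomially bounded relation such that $V^1_2$ proves $\forall a\exists z\,\rho(a,z)$. Then there are two polynomial-time functions. One maps $a$ to a succinct refutation whose order depends only on the length of $a$. The other is a function $\zeta(a,t,j)$ such that $S^1_2$ proves $\neg\mathrm{Ok}(t,j)\to\rho(a,\zeta(a,t,j))$ for this refutation.*

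**Proposition 5.** *Let $F(x,y)$ and $F'(x',y)$ be plain formulas. Suppose we are given a succinct refutation and a circuit $\zeta(t,j)$, both with additional inputs $x,y$, and an ER proof of*
$$F(x,y)\wedge\neg\mathrm{Ok}(t,j)\to F'(\zeta(t,j),y).$$
*Then a DS-proof from $F$ to $F'$ with one non-flat step can be built in polynomial time.*

Theorem 1 follows from Fact 1 and Propositions 2 and 5.

## 9 Flat Proofs

In this section, we show what remains if one of the two ingredients of DS is removed. Note that flatness forbids even a single nested use of blocking. Such nesting occurs in the recursive treatment of target clauses in [7].

**Theorem 2.**

*(a) Flat refutations p-simulate IndExtQURes on all DQBFs.*

*(b) On plain formulas, flat refutations are p-equivalent to $G$. Refutations that use no parameters are p-simulated by $G$.*

*(c) There are formulas $E_m$ with parameters that have DS-proofs of size polynomial in $m$ from the empty formula. They have no such flat proofs, with any use of new variables and parameters, unless PSPACE = EXP.*

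By Theorems 1 and 2, if IndExtQURes p-simulates DS-refutations, then $G$ p-simulates iEF.

# Appendix

## Propositions of Section 4: Atomic D-sequents And Join Operation

**Proof of Proposition 1.** For a derived D-sequent $S$ with clause $C$, we define a procedure $\mathit{Fix}(S,\vec a)$ that modifies the current point. Like the procedure of Moser [15], it satisfies one instance and keeps the satisfied ones satisfied.

- If $S$ is of the first or second kind, do nothing.
- If $S$ is a join at $v$, read the value of $v$ at $\vec a$ and call the matching premise at $\vec a$.
- Let $S$ be obtained by blocking $C$ at $x$ with premises $S_1,\dots,S_k$. If $(C,\vec a)$ is satisfied, do nothing. Otherwise flip the cell of $x$ at $\vec a$. Then, for $i=1,\dots,k$, call $\mathit{Fix}(S_i,\vec a\,')$ for every index $\vec a\,'$ that agrees with $\vec a$ on $U_{B_i}$.

We show by induction on the derivation that $\mathit{Fix}$ produces the point required by Definition 4. For the first and second kind, the assumptions of that definition already make $(C,\vec a)$ true. For a join, they imply the assumptions for the chosen premise.

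Consider blocking, with $(C,\vec a)$ false at the initial point $\vec p$. Let $\vec p_1$ be the point after the flip. It satisfies $(C,\vec a)$. Call an instance $(B,\vec a\,')$ *broken* if $\vec p$ satisfies it and $\vec p_1$ does not.

For a broken instance, $B$ and $C$ have opposite literals of $x$, and $\vec a\,'$ agrees with $\vec a$ on $\mathrm{dep}(x)$. A parameter literal common to $B$ and $C$ is false under both indices. So the indices agree on $U_B$. Therefore each shared variable has the same value at $(\vec p_1,\vec a\,')$, where $B$ is false, as at $(\vec p,\vec a)$, where $C$ is false. It follows that $B$ and $C$ are resolvable. Thus every broken instance is visited by the loop.

While the loop handles $B_i$, the following invariant is maintained. The current point satisfies all instances satisfied by $\vec p_1$ and all instances visited so far, and it differs from $\vec p_1$ only on $M_1\cup\dots\cup M_i$.

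Indeed, consider a call $\mathit{Fix}(S_i,\vec a\,')$. The conditional $\vec q_i$ is true at $(\vec p,\vec a)$. By condition 1 it is true at $(\vec p_1,\vec a\,')$, and by condition 3 it is still true at $\vec a\,'$ now. Point $\vec p$ satisfies $H_i$. By condition 2, all broken instances of clauses of $H_i$ have already been visited, so the current point satisfies $H_i$. Hence the induction hypothesis applies to the call, and the call preserves the invariant.

At the end of the loop, the invariant gives all three requirements of Definition 4. $\square$

## Propositions of Section 5: The Calculus And Its Strength

**Proof of Proposition 2.** Start from a point satisfying $F$, and give zero cells to all other quantified variables of the proof. For each step that adds a clause $C$ with D-sequent $S$, call $\mathit{Fix}(S,\vec a)$ for all indices $\vec a$ in turn. Formula $F_i$ contains the order constraint of $S$. So by Proposition 1, $F_i$ stays satisfied and the instances of $C$ become satisfied one by one. Free variables never change, and the final point satisfies $F'$.

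We now carry this out in $V^1_2$. Let $s$ be the size of the proof. A point has $2^{O(s)}$ cells. A call of the $i$-th D-sequent makes at most $s2^s$ calls of earlier ones. So it takes at most $2^{csi}$ steps for a constant $c$, and the whole run takes $2^{O(s^2)}$ steps. By (B2), there is a set recording that many steps of the machine, with its point and call stack at every moment.

With this set fixed, the induction hypothesis of Proposition 1 reads as follows:

> Suppose that a call of one of the first $i$ D-sequents begins at least $2^{csi}$ steps before the end of the record, and the assumptions of Definition 4 are true at that moment. Then it returns within $2^{csi}$ steps, and the point at its return is as required.

This statement quantifies only over moments, indices, cells and clauses, all of which are bounded numbers. The same is true of the other statements on which we use induction. These are the loop invariants, the claim that the point at a given moment satisfies the first $i$ lines of a derivation $H\vdash B$, and the claim that the point after $i$ proof steps satisfies $F_i$. So all these inductions are available by (B2). If $F'$ is plain, its satisfying assignment is read off the final point. $\square$

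Theorem 1 is proved after Proposition 5.

## Propositions of Section 6: Gates And Tables

Extension variables of ER are Boolean gates. So the circuits yielded by $H$ are closed under substitution instances of implications with given ER proofs. We call this *propositional reasoning*. Also, if $H$ yields a clause or a CNF formula written as a circuit, then its clauses are derived by resolving with the defining clauses of that circuit.

**Lemma 1.** *Let $s$ be a tuple of parameters and $w$ a tuple of variables independent of $s$.*

*(i) $H$ yields $s=w\to(v\leftrightarrow v[s:=w])$.*

*(ii) If $\varphi$ is independent of $s$ and $H$ yields $s=w\to\varphi$, then $H$ yields $\varphi$.*

*Proof.* Part (i) follows by chaining the defining clauses.

For (ii), let $h_i$ be a gate for $s_{\le i}=w_{\le i}\to\varphi$. The last $h_i$ is yielded by assumption. From $h_i$ we derive the clauses $h_{i-1}\vee s_i\vee w_i$ and $h_{i-1}\vee\bar s_i\vee\bar w_i$. Both $h_{i-1}$ and $w_i$ are independent of $s_i$. So we can reduce $s_i$ in both clauses and resolve on $w_i$ to get $h_{i-1}$. In the end we reach $h_0$, which is $\varphi$. $\square$

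**Lemma 2.** *Two defining clauses of a gate $g$ with opposite literals of $g$ are not resolvable on $g$.*

*Proof.* For a Boolean gate, they have opposite literals of an input, and all inputs are shared. For $g=v[u:=w]$ there are two cases. Either they have opposite literals of $w$, which is shared. Or they have the same literal of $u$ and opposite literals of $v$. Then $v$ is shared because $\mathrm{dep}(v)\subseteq\mathrm{dep}(g)\cup\{u\}$. $\square$

**Proof of Proposition 3.** Add the gates in order. By Lemma 2, each defining clause can be blocked at its gate with no premises.

(a) Two uses of Lemma 1(i) give the claim under the hypothesis $u_{\le i}=w_{\le i}$. Lemma 1(ii) removes this hypothesis.

Applying (a) gate by gate shows that $H$ yields $w=w'\to(\varphi(w)\leftrightarrow\varphi(w'))$ for every expression $\varphi$. We call this *congruence*. In particular, two copies of an expression are interchangeable.

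(b) By Lemma 1(i), $u=w$ implies that the two circuits are equal. For the first claim, remove this hypothesis by Lemma 1(ii) with $s=u$. For the converse, remove $t=u$ by Lemma 1(ii) with $s=t$.

(c) If $w$ is independent of $j$, congruence gives $j=w\to\varphi(w)$, and Lemma 1(ii) applies. In general, pass first from $j$ to a tuple of new parameters and then from these to $w$.

(d) The selection gates remove $t$ from the dependency set and add all of $u$. By Lemma 1(i), $u=t$ implies both $h\leftrightarrow v$ and $v\leftrightarrow v\langle t\rangle$. So it implies $v\langle t\rangle\leftrightarrow h$. Apply Lemma 1(ii) with $s=u$.

(e) Let $j$ have length $k$. Put $h_k=\varphi(t,j)$ and
$$h_{i-1}=h_i[j_i:=0]\vee h_i[j_i:=1],\qquad c_i=\neg\, h_i[j_i:=0],\qquad m_i=c_i[j_{<i}:=m_{<i}].$$
The gates $h_0$ and $m_i$ depend only on $t$. By Lemma 1(i), $j_i=b$ implies $h_i\leftrightarrow h_i[j_i:=b]$ for $b=0,1$, and $j_{<i}=m_{<i}$ implies $m_i=c_i$. Propositional reasoning now gives three facts.

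- $\varphi(t,j)$ implies every $h_i$.
- If $j=m$, then $h_{i-1}$ implies $h_i$, because $c_i$ selects a true disjunct of $h_{i-1}$.
- If $\varphi(t,j)$ holds, $j_{<i}=m_{<i}$ and $j_i=0$, then $m_i=0$. So $\varphi(t,j)$ implies $m\le j$.

The second fact and congruence give $j=m\to(h_0\to\varphi(t,m))$. Lemma 1(ii) removes the hypothesis $j=m$. Together with the other two facts, this gives $\varphi(t,j)\to\varphi(t,m)\wedge m\le j$.

If $t$ is absent, the gates $m_i$ are plain. Otherwise put $\mu_i=m_i[t:=u]$ and use (d) and congruence. $\square$

## Propositions of Section 7: Filling A Table By Re-using D-sequents

**Proof of Proposition 4.** Let $N_0$ be the network that defines $e_0$ and $e_1$.

*Step 1: a requested node can be evaluated.* We show that $J\cup\mathrm{Def}(N_0)$ yields $\bar r_n\vee e_0\vee e_1$.

Fix $k$ and write $w=\alpha_k(t)$. Proposition 3(b), applied to (J3), (J4) and (J5), gives for every $i$
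$$r_n\langle t\rangle\wedge t_i\to b_i\langle t\rangle,\qquad b_i\langle w\rangle\wedge\bar w_i\to v_0\langle w\rangle\vee v_1\langle w\rangle .$$
Suppose that $w<t$, and let $i$ be the first position where they differ. Then $t_i=1$ and $w_i=0$. Also $b_i\langle t\rangle\leftrightarrow b_i\langle w\rangle$ by Proposition 3(a), since $b_i$ depends only on the first $i-1$ parameters. So $r_n\langle t\rangle$ implies $I_{k,0}\vee I_{k,1}$. If $w\ge t$, then $I_{k,0}$ holds anyway. This case analysis is propositional reasoning of polynomial size.

Hence $r_n\langle t\rangle\to\varepsilon_0\vee\varepsilon_1$ is yielded. Proposition 3(d) and the converse part of 3(b) turn this into $\bar r_n\vee e_0\vee e_1$.

Let $N$ consist of $N_0$ and all gates used in this step. Then
$$J\cup\mathrm{Def}(N)\vdash\bar r_n\vee e_0\vee e_1. \tag{1}$$
Put $E_0=\mathrm{Def}(N)\cup J\cup T_1\cup\dots\cup T_{n+1}$ and $E=E_0\cup\{r_0\}$.

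*Step 2: adding $E_0$.* The variables $v_c,r_i,b_i$ are new, so their negative unit clauses can be added by blocking with no premises. Next add $\mathrm{Def}(N)$ by Proposition 3. Every remaining clause of $E_0$ contains one of these negative literals, so it can be added with a D-sequent of the second kind. Then remove the negative unit clauses. All these steps are flat.

It remains to add $r_0$. All D-sequents below are for $F\cup E$.

*Step 3: D-sequents for gates.* We define *rising* literals along the network. The positive literals of $v_c,r_i,b_i$ are rising. A defining clause of a gate $g$ is *exposed* if it contains the negation of a rising literal of an input of $g$. The literal of $g$ in an exposed defining clause of $g$ is rising. No other literals are rising.

The literals $\bar e_0$ and $\bar e_1$ are not rising. Indeed, $N_0$ does not use $r_i$ or $b_i$. Every path in $N_0$ starting at $v_0$ or $v_1$ enters a Boolean gate through a positive literal, and a selection gate through its data input. A defining clause containing the negation of such an input contains its gate positively. By induction, all rising literals of $N_0$ are positive.

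We derive $(\emptyset,\emptyset,M)\to B$, for some $M$, for every exposed clause $B$. We go from the last gate to the first. Let $B$ define $g$ and contain the literal $\ell$ of $g$, which is rising. Outside $\mathrm{Def}(N)$, the only gate literals in $F\cup E$ are $e_0$ and $e_1$. Neither is $\bar\ell$, by the previous paragraph. So by Lemma 2, every clause resolvable with $B$ on $g$ is a defining clause of a later gate. It contains $\bar\ell$, so it is exposed and already has a D-sequent. Block $B$ at $g$. Conditions 1–3 are trivial, because all conditionals and order constraints are empty.

Every defining clause containing $\bar v_c$, $\bar r_i$ or $\bar b_i$ is exposed. When we block at one of these variables, we call the D-sequents of the resolvable defining clauses the *gate premises*.

*Step 4: the recursion.* Let $H_i=\mathrm{Def}(N)\cup J\cup T_{i+1}\cup\dots\cup T_{n+1}$. For $i=n+1,\dots,1$ and each clause $C$ of $T_i$, we derive a D-sequent $(\emptyset,H,M)\to C$ with
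$$H\subseteq H_i\cup\{\text{clauses preceding }C\text{ in }T_i\}. \tag{2}$$
In every blocking below, at most one premise has a non-empty conditional. That premise comes first and has an empty write set. So condition 3 always holds, and we omit write sets from the notation.

*Clause $D_n$.* For $c=0,1$, block $D_n$ at $v_c$. Clause (J1) is not resolvable with it, because of the shared variable $v_{1-c}$. For (J2), use the D-sequent of the first kind with conditional $e_c=1$. The variable $e_c$ is shared. The gate premises follow. This gives $((e_c=1),\emptyset)\to D_n$.

By (1), $((e_0=0,e_1=0),H_{n+1})\to D_n$ is a D-sequent of the second kind. Two joins give $(\emptyset,H_{n+1})\to D_n$.

Now let $i\le n$, and assume that the D-sequents for $T_{i+1}$ have been derived. The literal $\bar r_i$ occurs only in (J3) and (J4) for this $i$, in defining clauses, and in $T_{i+1}$.

*Clause $L_i$.* Block it at $r_i$. Clauses (J3) and (J4) are not resolvable with it, because of the shared variables $r_{i-1}$ and $u_i$ respectively. List the gate premises first, and then the D-sequents for $T_{i+1}$ in the order of that list. The only listed clauses that lie in $H_{i+1}$ are defining clauses, and they come first. So condition 2 follows from (2). The resulting order constraint is contained in $H_{i+1}\cup T_{i+1}=H_i$.

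*Clause $K_i$.* Block it at $b_i$. Apart from defining clauses, only (J5) contains $\bar b_i$. Resolving $L_i$ and $D_i$ gives $\bar r_{i-1}\vee u_i\vee v_0\vee v_1$. So $((r_{i-1}=1),\{L_i,D_i\})\to\text{(J5)}$ is a D-sequent of the second kind. The variable $r_{i-1}$ is shared, since $\mathrm{dep}(r_{i-1})=\mathrm{dep}(b_i)$. List this premise first and the gate premises after it. Neither $L_i$ nor $D_i$ is listed, so condition 2 holds. Join the result with $((r_{i-1}=0),\emptyset)\to K_i$. Since $D_i\in T_{i+1}$, requirement (2) holds.

*Clause $R_i$.* Block it at $r_i$. Compared with $L_i$, there is one more resolvable clause, namely (J4). For it, use the D-sequent of the second kind $((r_{i-1}=1),\{K_i\})\to\text{(J4)}$. Its conditional is on a shared variable. List it first, and then **re-use** the gate premises and the D-sequents for $T_{i+1}$. Clause $K_i$ is not listed, and all listed clauses of $H_{i+1}$ precede $T_{i+1}$. So condition 2 holds. Join the result with $((r_{i-1}=0),\emptyset)\to R_i$. The order constraint is contained in $H_i\cup\{K_i\}$.

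*Clause $D_{i-1}$.* It is the resolvent of $R_i$ and $D_i$. So $(\emptyset,\{R_i,D_i\})\to D_{i-1}$ is a D-sequent of the second kind.

Finally, block the unit clause $r_0$ at $r_0$. The premises are the gate premises followed by the D-sequents for $T_1$. As for $L_i$, the result has an empty conditional, and its order constraint is contained in $H_1\cup T_1=E_0$. So $r_0$ can be added. The derivation has one D-sequent per exposed clause and $O(n)$ others.

*Step 5: the table is correct.* Clauses $r_0$ and $D_0$ give $v_0\vee v_1$. By (J1) and Proposition 3(b), $E$ yields $v_0\langle w\rangle\leftrightarrow\neg v_1\langle w\rangle$ for $w=t,\alpha_1(t),\alpha_2(t)$. Hence $I_{k,0}\leftrightarrow\neg I_{k,1}$, and $\varepsilon_c$ is equivalent to $f(t,I_{1,1},I_{2,1})=c$. By (J2) and Proposition 3(b,d), $v_c\langle t\rangle$ implies $\varepsilon_c$ for $c=0,1$. So $E$ yields $\mathrm{Rec}(v_1)$, and we take $v=v_1$. $\square$

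## Propositions of Section 8: Simulating Exponential-Time Reasoning

**Proof of Proposition 5.** The nodes of the succinct refutation are described by a program with additional inputs $x,y$. Nodes with ill-formed instructions are given the value 0. Apply Proposition 4 to pass from $F$ to $F\cup E$, where $E$ yields $\mathrm{Rec}(v)$. All statements below are yielded by $F\cup E$.

Apply Proposition 3(e) to the circuit $F'(z,y)$, where $z$ is a tuple of new parameters. This gives plain gates $z^*$ with $F'(z,y)\to F'(z^*,y)$. Substitute $\zeta(t,j)$ for $z$ by Proposition 3(c). With the given ER proof and the clauses of $F$, we obtain
$$\mathrm{Ok}(t,j)\vee F'(z^*,y). \tag{3}$$

Let $\mathrm{Val}(j)$ be the expression for the value of literal $j$. It is 1 if $j$ is the constant 1. Otherwise it is the read of $v$ at the node of $j$, negated if $j$ is negative. Apply Proposition 3(e) to $\mathrm{In}(t,j)\wedge\mathrm{Val}(j)$ to get tables $\mu$, and put
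$$\mathrm{True}(t)=\mathrm{In}(t,\mu\langle t\rangle)\wedge\mathrm{Val}(\mu\langle t\rangle).$$
Apply Proposition 3(e) once more, to $\neg\mathrm{True}$, to get plain gates $t^*$. We have
$$\mathrm{In}(t,j)\wedge\mathrm{Val}(j)\to\mathrm{True}(t), \tag{4}$$
$$\neg\mathrm{True}(t)\to\neg\mathrm{True}(t^*)\wedge t^*\le t. \tag{5}$$

We now deduce $F'(z^*,y)$. Assume that it is false. Then (3) supplies any instance of $\mathrm{Ok}$. The instance at $(1^n,\mu\langle1^n\rangle)$ gives $\neg\mathrm{True}(1^n)$. So $\neg\mathrm{True}(t^*)$ holds by (5). The justification of line $t^*$ is well formed. So its premises, if any, are smaller than $t^*$, and by (5) they satisfy $\mathrm{True}$. In each of the four cases we find a literal $j$ with $\mathrm{In}(t^*,j)\wedge\mathrm{Val}(j)$.

- *Defining clause of a node.* By $\mathrm{Rec}(v)$ at this node and congruence, one of the at most three literals $j$ of the clause satisfies $\mathrm{Val}$. Then $\mathrm{Ok}(t^*,j)$ gives $\mathrm{In}(t^*,j)$.
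- *Axiom.* Take the constant 1.
- *Weakening of $t'$.* Take $j=\mu\langle t'\rangle$ and use $\mathrm{Ok}(t^*,j)$.
- *Resolvent of $t',t''$ on $\ell$.* Both $\mu\langle t'\rangle$ and $\mu\langle t''\rangle$ satisfy $\mathrm{Val}$. By congruence, they cannot be $\ell$ and $\bar\ell$ respectively. So $\mathrm{Ok}$ puts one of them into line $t^*$.

By (4), $\mathrm{True}(t^*)$ holds, which is a contradiction.

This argument uses a constant number of instances of (3), (4), (5), $\mathrm{Rec}(v)$ and congruence. They are supplied by Proposition 3. The rest is propositional reasoning of polynomial size. So $F\cup E$ yields $F'(z^*,y)$.

To finish the DS-proof, add the network used above. Add the clauses of $F'(z^*,y)$ with D-sequents of the second kind, and remove all other clauses. The variables $x'$ now do not occur in the formula. So they can be introduced as gates that copy $z^*$. Add the clauses of $F'(x',y)$ with D-sequents of the second kind, and remove all other clauses. All these steps are flat. $\square$

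**Proof of Theorem 1.** Let $V^1_2$ prove the soundness of $P$. For $a=(\pi,F,F',\vec x,\vec y)$, let $\rho(a,\vec z)$ say: if $P(\pi,F,F')$ holds and $(\vec x,\vec y)$ satisfies $F$, then $(\vec z,\vec y)$ satisfies $F'$. Soundness of $P$ says that $\rho$ is total, so Fact 1 applies.

Suppose that $P(\pi,F,F')$ holds. By (B1), we can build an ER proof of the propositional translation of $\neg\mathrm{Ok}(t,j)\to\rho(a,\zeta(a,t,j))$. Substitute the bits of $\pi,F,F'$ and leave $x,y,t,j$ as variables. The circuit for $P$ evaluates to 1. The circuits that check satisfaction of the fixed formulas $F$ and $F'$ have short ER proofs of equivalence with these formulas. This gives the input of Proposition 5, which builds the required DS-proof in polynomial time.

Now view iEF as an implication system in which $F'$ always consists of the empty clause. By (B3) and the first part, DS p-simulates it. Conversely, $V^1_2$ proves that DS-refutations are sound by Proposition 2. So iEF p-simulates DS by (B3). $\square$

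## Propositions of Section 9: Flat Proofs

**Lemma 3.** *$U^1_2$ proves that flat proofs are sound. Given a flat proof from the empty formula to $F'$ and an assignment to $Y$, the cells of a point that extends this assignment and satisfies $F'$ can be computed in polynomial space.*

*Proof.* Consider a flat step that adds $C$ to $F_i$, and a point satisfying $F_i$. The final D-sequent of this step is obtained by joins from atomic D-sequents for $C$. Their order constraints are contained in $F_i$. For each of them that is of the third kind, perform one *round*, as follows. Let it have conditional $\vec q$ and block $C$ at $x$. Simultaneously flip every cell of $x$ that lies at some index $\vec a$ where $\vec q$ is true and $C$ is false.

A round keeps $F_i$ satisfied. Indeed, an instance of a clause contains at most one cell of $x$. If the round broke the instance, then flipping this cell alone would break it too. But the premises have empty write sets, so this single flip is the entire effect of $\mathit{Fix}$. By the proof of Proposition 1, it breaks nothing.

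After all rounds, $C$ is satisfied. To see this, suppose that $(C,\vec a)$ is false at the end. Rounds only make literals of $C$ true. So no value at $\vec a$ has changed. Follow the joins backwards, according to the values at $\vec a$, to an atomic D-sequent whose conditional is true at $\vec a$. If it is of the first or second kind, then $(C,\vec a)$ is true. If it is of the third kind, then its round made $(C,\vec a)$ true. Both cases are contradictory.

The number of rounds in the whole proof is at most its size. Each round defines the new point from the old one by a formula that quantifies only over indices. By (B2), $U^1_2$ proves that the sequence of these points exists. The verification above uses only induction on formulas without set quantifiers, since a point with one cell flipped is definable from the original point.

For the second claim, start from zero cells. Compute a cell after a round by running through all indices and recursively computing cells before this round. The depth of recursion is polynomial. $\square$

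**Proof of Theorem 2.** (a) IndExtQURes [2,3] may introduce new variables, and has resolution, universal reduction and the following extension rule. For a conjunction $\gamma$ of parameter literals and literals $\ell_1,\ell_2$, it adds the clauses
$$\bar\gamma\vee g\vee\ell_1,\qquad\bar\gamma\vee g\vee\ell_2,\qquad\bar\gamma\vee\bar g\vee\bar\ell_1\vee\bar\ell_2 .$$
Here $g$ is new, and $\mathrm{dep}(g)$ is $\mathrm{dep}(\ell_1)\cup\mathrm{dep}(\ell_2)$ without the parameters of $\gamma$.

Resolution and reduction are simulated by D-sequents of the second kind. The literals of $\bar\gamma$ are common to all three extension clauses, so the variables of $\ell_1$ and $\ell_2$ are shared. Hence each of these clauses can be blocked at $g$ with no premises. Tautologies are simply omitted.

(b) IndExtQURes p-simulates $G$ [2,3], so flat refutations do too by (a). The converse follows from Lemma 3 and (B4).

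Without parameters, a point has polynomially many cells and the call stack of $\mathit{Fix}$ has polynomial size. So the run in the proof of Proposition 2 uses polynomial space. By (B2), that proof goes through in $U^1_2$, and (B4) applies.

(c) Let $A$ be an EXP-complete language. The standard tableau circuit of an exponential-time machine for $A$ is described by a program with free inputs $y_1,\dots,y_m$. This program can be built in time polynomial in $m$, and we may assume that its last node has value 1 iff $\vec y\in A$. Let $E_m$ be the formula given by Proposition 4 for this program and $F=\emptyset$. It has a DS-proof of polynomial size.

Formula $E_m$ yields $\mathrm{Rec}(v)$, and every point can be extended to satisfy the defining clauses of new gates. So, by induction on the nodes, $v$ lists the values of the nodes in every point satisfying $E_m$. In particular, the last cell of $v$ tells whether $\vec y\in A$.

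Suppose that the formulas $E_m$ have flat proofs of polynomial size. On input $\vec y$, a polynomial-space machine can find such a proof by exhaustive search. By Lemma 3, it can then compute the last cell of $v$. So $A$ is in PSPACE, and PSPACE = EXP. $\square$
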